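# A Short Proof of the Non-Asymptotic Rates for Communication-Efficient Distributed Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Jakovetic, Bajovic and Kar introduced distributed zeroth and first order stochastic methods in which the nodes transmit less and less often. They obtained mean square error (MSE) rates $O(k^{-2/3})$ and $O(1/k)$ in the iteration count $k$, and $O(\mathcal C_k^{-8/9+\zeta})$ and $O(\mathcal C_k^{-4/3+\zeta})$ in the communication cost $\mathcal C_k$, with $\zeta>0$ arbitrarily small. We give one short proof of both results. We compare the algorithm with a copy of itself that uses the same random links but has its gradients frozen at the solution. The copy is a linear recursion, and the distance to it satisfies the one-step inequality of centralized stochastic gradient descent. The proof needs no preliminary uniform bound on the iterates, no estimate of their disagreement, and no analysis of their average. It also covers sparser communication schedules, for which the zeroth order rate improves to $O(\mathcal C_k^{-1+\zeta})$.

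## 1. Introduction

When data are spread over a network, learning often takes the form
$$\min_{\mathbf x\in\mathbb R^d}\ \sum_{i=1}^N f_i(\mathbf x),\tag{1}$$
where node $i$ can observe only noisy values or noisy gradients of $f_i$. A method for (1) has two costs: oracle queries and transmissions to neighbors. Sahu, Jakovetic, Bajovic and Kar [1] showed that, for strongly convex $f_i$, the probability of transmitting may tend to zero without slowing the rate of convergence per query. This paper gives a simpler proof of their two main theorems.

**Contributions.** The proof in [1] has three stages for each oracle. It bounds the iterates uniformly in mean square, deduces a rate for their disagreement, and inserts that rate into a recursion for their average. The underlying obstacle is that the local gradients $\nabla f_i(\mathbf x^*)$ do not vanish at the solution $\mathbf x^*$.

We remove this obstacle by a subtraction. Let $\mathbf y(k)$ be the displacement that the constant vectors $\nabla f_i(\mathbf x^*)$ produce when they are fed through the realized random network. Two facts then suffice.

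1. The sequence $\mathbf y(k)$ is small. This is a statement about the network, and it does not involve the iterates or the oracle noise.
2. Once $\mathbf y(k)$ is subtracted from the error, the network drops out of the one-step inequality on every sample path. What remains is the classical estimate for stochastic gradient descent (SGD), and connectivity plays no further part.

The oracle enters only through a bias bound and a second moment bound, so one argument serves both methods. Our hypotheses are weaker than those of [1]. Our leading constants are no larger, once two slips in the printed constants are corrected (Remark 3.3).

**Brief literature review.** Three classes of works are relevant.

The first class splits the error into a network average and a disagreement. It includes [1], whose protocol comes from [2], the precursors [3], [4], and the later analyses [5]–[9] of other network models. When gradients are unbounded, each of the two errors drives the other. This loop is closed by an a priori bound or by a weighted combination of the two recursions. Our decomposition has no such loop. We know of no later proof of the theorems of [1].

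The second class avoids the split by contracting toward a deterministic fixed point, as in Larsson and Michelusi [10] and Versini, Mangold and Dieuleveut [11]. These are the closest analyses in distributed optimization. With the protocol of [1], however, a deterministic reference point leaves a link noise that is too large for a direct contraction argument (Remark 4.4).

The third class is the source of our main device. Mishchenko, Khaled and Richtárik [12] analyzed random reshuffling by comparing the iterates with points generated by gradients frozen at the solution. Even [13] extended this to Markovian sampling. Both works concern a single iterate that visits the $f_i$ one at a time. Our step is to run the frozen sequence at all nodes through the algorithm's own random mixing matrices. The remaining tools are classical: the one-step SGD inequality [14], a scalar recursion of Chung's type [15], and the balance of bias and variance in zeroth order methods [16].

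**Paper organization.** Section 2 recalls the setting of [1], and Section 3 states the results. Section 4 contains the common argument and the zeroth order proof. Section 5 deduces the first order result, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\mathbf a\|_{\mathcal L^2}=(\mathbb E\|\mathbf a\|^2)^{1/2}$. The symbol $\preceq$ denotes the positive semidefinite order. A vector in $\mathbb R^{Nd}$ consists of $N$ blocks in $\mathbb R^d$, and an $N\times N$ matrix $\mathbf A$ acts on it as $\mathbf A\otimes\mathbf I_d$. The subspace of vectors whose blocks sum to zero is $\mathcal Z$. We use Young's inequality in the form
$$\|\mathbf a+\mathbf b\|^2\le 4\|\mathbf a\|^2+\tfrac43\|\mathbf b\|^2 .\tag{2}$$

## 2. Model and the algorithms

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$ on $\mathbb R^d$, where $0<\mu\le L$.

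Let $\mathbf x^*$ be the solution of (1), and put
$$F(\mathbf x)=\sum_{i=1}^Nf_i(\mathbf x_i),\qquad \mathbf x^o=\mathbf 1\otimes\mathbf x^*,\qquad \mathbf g^*=\nabla F(\mathbf x^o).$$
Then $F$ is $\mu$-strongly convex on $\mathbb R^{Nd}$ and $\nabla F$ is $L$-Lipschitz. Optimality of $\mathbf x^*$ says that $\mathbf g^*\in\mathcal Z$.

*Communication Scheme.* The $N\ge2$ nodes are the vertices of a simple undirected graph with edge set $E$. Its Laplacian $\overline{\mathbf R}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$.

**Assumption 2.** The graph is connected, that is, $\lambda_2>0$.

At iteration $k$, node $i$ is active with probability $\zeta_k$, independently of the other nodes and of the past. Put $\psi_{i,k}=\rho_k$ if it is active and $\psi_{i,k}=0$ otherwise. The parameters are
$$\rho_k=\frac{\rho_0}{(k+1)^{\epsilon/2}},\qquad \zeta_k=\frac{\zeta_0}{(k+1)^{(\tau-\epsilon)/2}},\qquad \beta_k=(\rho_k\zeta_k)^2=\frac{\beta_0}{(k+1)^\tau},$$
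where $\rho_0>0$, $0<\zeta_0\le1$ and $0<\epsilon<\tau<1$. Reference [1] treats $\tau\le1/2$.

Let $\mathbf R(k)$ be the Laplacian with edge weights $\psi_{i,k}\psi_{j,k}$, so that
$$\mathbf a^\top\mathbf R(k)\mathbf a=\sum_{\{i,j\}\in E}\psi_{i,k}\psi_{j,k}\|\mathbf a_i-\mathbf a_j\|^2 .$$
It is symmetric, it annihilates $\mathbf x^o$, and its range lies in $\mathcal Z$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the Laplacians, search directions and oracle noises of iterations $0,\dots,k-1$. The quadratic form shows that
$$0\preceq\mathbf R(k)\preceq\rho_k^2\lambda_N\mathbf I,\qquad \mathbb E[\mathbf R(k)\mid\mathcal F_k]=\beta_k\overline{\mathbf R}.\tag{3}$$

Both methods start from an arbitrary deterministic $\mathbf x(0)$ and iterate
$$\mathbf x(k+1)=(\mathbf I-\mathbf R(k))\,\mathbf x(k)-\alpha_k\widehat{\mathbf g}(k),\tag{4}$$
where the block $\widehat{\mathbf g}_i(k)$ estimates $\nabla f_i(\mathbf x_i(k))$.

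**Assumption 3.** The step size is $\alpha_k=\alpha_0/(k+1)$, with $\alpha_0>1/\mu$.

We do not need the upper bound on $\rho_0$ that is also imposed in [1].

### A. Zeroth Order Optimization

Node $i$ draws a direction $\mathbf z_{i,k}$ and queries three noisy function values. With $\mathbf x_i=\mathbf x_i(k)$, its estimate is
$$\widehat{\mathbf g}_i(k)=\frac{4f_i(\mathbf x_i+\frac{c_k}2\mathbf z_{i,k})-f_i(\mathbf x_i+c_k\mathbf z_{i,k})-3f_i(\mathbf x_i)+v_i(k)}{c_k}\,\mathbf z_{i,k},\tag{5}$$
where $v_i(k)$ is the combined noise of the three queries.

**Assumption A1.** Each Hessian $\nabla^2f_i$ is $M$-Lipschitz.

**Assumption A2.** Each $\mathbf z_{i,k}$ is drawn independently of $\mathcal F_k$ from a fixed law with $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I_d$, $s_1=\mathbb E\|\mathbf z\|^4<\infty$ and $s_2=\mathbb E\|\mathbf z\|^6<\infty$.

**Assumption A3.** We have $c_k=c_0/(k+1)^\delta$ with $c_0>0$ and $0<\delta<1/2$. (The condition $\delta<1/2$ is equivalent to $\sum_k\alpha_k^2/c_k^2<\infty$.)

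**Assumption A4.** Almost surely,
$$\mathbb E[v_i(k)\mid\mathcal F_k,\mathbf z_{i,k}]=0,\qquad \mathbb E[v_i(k)^2\mid\mathcal F_k,\mathbf z_{i,k}]\le c_v\|\mathbf x_i(k)\|^2+\sigma_v^2 .$$

### B. First Order Optimization

Here the estimate is
$$\widehat{\mathbf g}_i(k)=\nabla f_i(\mathbf x_i(k))+\mathbf u_i(k).\tag{6}$$

**Assumption B.** Almost surely,
$$\mathbb E[\mathbf u_i(k)\mid\mathcal F_k]=0,\qquad \mathbb E[\|\mathbf u_i(k)\|^2\mid\mathcal F_k]\le c_u\|\mathbf x_i(k)\|^2+\sigma_u^2 .$$

In both models, the constants $c_v,c_u$ are nonnegative. The noises may be correlated across nodes and with the current activations.

**Communication Cost.** The expected number of transmissions by one node before iteration $k$ is
$$\mathcal C_k=\sum_{s=0}^{k-1}\zeta_s\le\int_0^k t^{\nu-1}dt\le 2k^\nu,\qquad \nu=1-\frac{\tau-\epsilon}2 .\tag{7}$$
Hence an $O(k^{-p})$ error, with $p>0$, is also $O(\mathcal C_k^{-p/\nu})$.

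## 3. Convergence rates: Statement of main results and interpretations

We bound $\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2=\sum_i\mathbb E\|\mathbf x_i(k)-\mathbf x^*\|^2$, and therefore the MSE at every node. The network enters the leading terms through
$$\Gamma=\frac{L^2\alpha_0^2\,\|\mathbf g^*\|^2}{\mu^2\lambda_2^2\beta_0^2}.$$
In each theorem, $K$ is a finite constant that does not depend on $k$. It is specified in the proof.

### A. Main Results: Zeroth Order Optimization

**Theorem 3.1.** *Consider (4) with the estimate (5), under Assumptions 1–3 and A1–A4. Put $\sigma_1^2=\sigma_v^2+c_v\|\mathbf x^*\|^2$.*

*1) For all $k\ge0$,*
$$\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2\le\frac{152\,\Gamma}{(k+1)^{2-2\tau}}+\frac{9NM^2s_1^2c_0^4}{4\mu^2(k+1)^{4\delta}}+\frac{8dN\alpha_0\sigma_1^2}{\mu c_0^2(k+1)^{1-2\delta}}+\frac K{k+1}.\tag{8}$$

*2) The MSE is $O(k^{-\delta_1})$, where $\delta_1=\min\{2-2\tau,\,4\delta,\,1-2\delta\}$. For $\delta=1/6$ and any $\tau\le2/3$, it is $O(k^{-2/3})$.*

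*3) Let $\delta=1/6$. If $\tau=1/2$, then $\mathcal C_k=O(k^{3/4+\epsilon/2})$ and the MSE is $O(\mathcal C_k^{-8/9+\zeta})$. If $\tau=2/3$, then $\mathcal C_k=O(k^{2/3+\epsilon/2})$ and the MSE is $O(\mathcal C_k^{-1+\zeta})$. In both cases $\zeta\to0$ as $\epsilon\to0$.*

This contains Theorem 3.1 of [1]. For $\tau\le1/2$, the exponent there and the exponent here both equal $\min\{4\delta,1-2\delta\}\le2/3$. The first and last terms of (8) then form a faster decaying $O(1/k)$ remainder. The bias term has the factor $9/4$ in place of $16$, and the variance term has $8N$ in place of $4N^2$.

The case $\tau=2/3$ goes beyond [1]. It is available because the oracle noise never enters our network estimate, so the network exponent is $2-2\tau$ instead of $2-2\tau-2\delta$.

### B. Main Results: First Order Optimization

**Theorem 3.2.** *Consider (4) with the estimate (6) and $\tau=1/2$, under Assumptions 1–3 and B. Put $\sigma_1^2=\sigma_u^2+c_u\|\mathbf x^*\|^2$.*

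*1) For all $k\ge0$,*
$$\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2\le\frac{80\,\Gamma}{k+1}+\frac{8N\alpha_0\sigma_1^2}{\mu(k+1)}+\frac K{(k+1)^{3/2}}.\tag{9}$$

*2) We have $\mathcal C_k=O(k^{3/4+\epsilon/2})$, and the MSE is $O(\mathcal C_k^{-4/3+\zeta})$, where $\zeta\to0$ as $\epsilon\to0$.*

Theorem 3.2 of [1] requires $\alpha_0>2/\mu$. Its network coefficient contains $\|\nabla F(\mathbf x(k))\|^2$, which we read in expectation. That coefficient is then at least $64N\Gamma\ge128\Gamma$ in the limit, against $80\Gamma$ here.

**Remark 3.3.** These comparisons take into account two corrections to the constants printed in [1]. Neither affects a rate.

(a) The first order proof in [1] produces a noise term, called $t_{15}$ there, which is at least the second term of (9). It is missing from the theorem's display, and it has to be restored. To see this, take the complete graph, $f_i(x)=x^2/2$, independent standard normal noises, $\alpha_0=3$, $\zeta_0=1$ and $\rho_0^2=4N$. The MSE $m_k$ of the network average satisfies $m_{k+1}=(1-\alpha_k)^2m_k+\alpha_k^2/N$, so $km_k\to9/(5N)$. The printed coefficient tends to $(72N+9)/N^3$, which is smaller for $N\ge41$.

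(b) In [1], $\sigma_1^2$ is written without the factor $c_v$ or $c_u$ in front of $\|\mathbf x^*\|^2$. When that factor is at most one, our $\sigma_1^2$ is no larger. In general the factor is needed. Take $f_i(x)=\mu(x-1)^2/2$, $x_i(0)=1$, $\alpha_0=3/\mu$, and independent noises of variance $c_vx_i^2$ or $c_ux_i^2$. The leading coefficient in the MSE of the average is proportional to that factor times $\mu^{-2}$. As $\mu\to\infty$, the coefficient from [1] is asymptotic to $\mu^{-2}$ times a constant free of that factor.

## 4. Proof of the main result: Zeroth order optimization

The argument uses only two properties of the gradient estimate. There are deterministic numbers $B_k,S_k,D_k\ge0$, with $\alpha_kD_k\to0$, such that
$$\begin{aligned}\big\|\mathbb E[\widehat{\mathbf g}(k)\mid\mathcal F_k]-\nabla F(\mathbf x(k))\big\|&\le B_k\quad\text{a.s.},\\ \mathbb E\|\widehat{\mathbf g}(k)-\mathbf g^*\|^2&\le S_k+D_k\,\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2 .\end{aligned}\tag{10}$$
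By (4), (10) and induction, each $\mathbf x(k)$ has a finite second moment.

We first verify (10) for the estimate (5). We then bound the frozen sequence, and finally the distance to it. The last two steps apply to any estimate that satisfies (10).

**Lemma 4.1.** *Under the hypotheses of Theorem 3.1, property (10) holds with*
$$B_k=\tfrac14\sqrt N Ms_1c_k^2,\qquad S_k=\frac{4dN\sigma_1^2}{3c_k^2}+S',\qquad D_k=3s_1L^2+\frac{4dc_v}{c_k^2},$$
*where $S'=3s_1\|\mathbf g^*\|^2+NL^2c_0^2s_2$.*

*Proof.* Fix $i$ and $k$, and write $\mathbf x,\mathbf z,c,v$ for $\mathbf x_i(k),\mathbf z_{i,k},c_k,v_i(k)$. The function
$$\varphi(s)=4f_i(\mathbf x+s\mathbf z/2)-f_i(\mathbf x+s\mathbf z)-3f_i(\mathbf x)$$
satisfies
$$\varphi(0)=0,\qquad\varphi'(0)=\mathbf z^\top\nabla f_i(\mathbf x),\qquad\varphi''(s)=\mathbf z^\top\big[\nabla^2f_i(\mathbf x+s\mathbf z/2)-\nabla^2f_i(\mathbf x+s\mathbf z)\big]\mathbf z .$$
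The bracket has norm at most $\min\{Ms\|\mathbf z\|/2,\,L\}$. Taylor's theorem therefore gives
$$\widehat{\mathbf g}_i(k)=\mathbf z\mathbf z^\top\nabla f_i(\mathbf x)+\eta\mathbf z+\frac vc\,\mathbf z,\qquad|\eta|\le\min\big\{\tfrac14Mc^2\|\mathbf z\|^3,\ \tfrac12Lc\|\mathbf z\|^2\big\}.$$
The bias at node $i$ is $\mathbb E[\eta\mathbf z\mid\mathcal F_k]$, which has norm at most $Ms_1c^2/4$. This gives $B_k$.

For the second moment, write
$$\widehat{\mathbf g}_i(k)-\mathbf g_i^*=\mathbf z\mathbf z^\top(\nabla f_i(\mathbf x)-\mathbf g_i^*)+(\mathbf z\mathbf z^\top-\mathbf I)\mathbf g_i^*+\eta\mathbf z+\frac vc\,\mathbf z .$$
The second term is $\mathbf z\mathbf z^\top\mathbf g_i^*$ minus its mean, so its second moment is at most $s_1\|\mathbf g_i^*\|^2$. The last term has mean zero given $\mathcal F_k$ and $\mathbf z$, so it is orthogonal to the other three. Hence
$$\mathbb E\big[\|\widehat{\mathbf g}_i(k)-\mathbf g_i^*\|^2\mid\mathcal F_k\big]\le3s_1L^2\|\mathbf x-\mathbf x^*\|^2+3s_1\|\mathbf g_i^*\|^2+\tfrac34L^2c^2s_2+\frac d{c^2}\big(c_v\|\mathbf x\|^2+\sigma_v^2\big).$$
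By (2), $\|\mathbf x\|^2\le4\|\mathbf x-\mathbf x^*\|^2+\frac43\|\mathbf x^*\|^2$. Summing over $i$ and taking expectations gives $S_k$ and $D_k$. Finally, $\alpha_kD_k\to0$ because $\delta<1/2$. ∎

Since $\epsilon>0$, $\tau<1$ and $\alpha_kD_k\to0$, we can fix $k_0$ such that, for all $k\ge k_0$,
$$\rho_k^2\lambda_N\le\tfrac12,\qquad\lambda_2\beta_k\ge\frac4{k+1},\qquad12\alpha_kD_k\le\mu,\qquad\mu\alpha_k\le\tfrac12 .\tag{11}$$
For these $k$ we have $\lambda_2\beta_k\le\frac12$, and (3) gives
$$\mathbf R(k)^2\preceq\tfrac12\mathbf R(k).\tag{12}$$

Define $\mathbf y(k)=0$ for $k\le k_0$, and
$$\mathbf y(k+1)=(\mathbf I-\mathbf R(k))\,\mathbf y(k)-\alpha_k\mathbf g^*,\qquad k\ge k_0 .\tag{13}$$
Thus $\mathbf x^o+\mathbf y(k)$ is algorithm (4), started at the solution at time $k_0$, with every gradient estimate replaced by $\mathbf g^*$.

**Lemma 4.2.** *For all $k\ge0$,*
$$\|\mathbf y(k)\|_{\mathcal L^2}\le Y_k:=\frac{2\alpha_k\|\mathbf g^*\|}{\lambda_2\beta_k}.$$

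*Proof.* The claim is trivial for $k\le k_0$. Suppose it holds for some $k\ge k_0$. The vector $\mathbf y(k)$ is $\mathcal F_k$-measurable. By (13) it lies in $\mathcal Z$, on which $\overline{\mathbf R}\succeq\lambda_2\mathbf I$. By (12), $(\mathbf I-\mathbf R(k))^2\preceq\mathbf I-\frac32\mathbf R(k)$, so (3) yields
$$\mathbb E\|(\mathbf I-\mathbf R(k))\mathbf y(k)\|^2\le\big(1-\tfrac32\lambda_2\beta_k\big)Y_k^2\le\big(1-\tfrac34\lambda_2\beta_k\big)^2Y_k^2 .$$
Since $\alpha_k\|\mathbf g^*\|=\frac12\lambda_2\beta_kY_k$, the triangle inequality and (11) give
$$\|\mathbf y(k+1)\|_{\mathcal L^2}\le\big(1-\tfrac14\lambda_2\beta_k\big)Y_k\le\frac k{k+1}Y_k\le Y_{k+1}.$$
The last step holds because $(k+1)Y_k$ is nondecreasing. ∎

**Lemma 4.3.** *Let Assumptions 1–3 and (10) hold. Let $r_k$ be any sequence such that $(k+1)r_k$ is nondecreasing and*
$$r_k\ge\frac{9(LY_k+B_k)^2}{\mu^2}+\frac{3\alpha_kS_k}\mu .\tag{14}$$
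*Then, with $K_0=\max_{j\le k_0}(j+1)^{3/2}\,\mathbb E\|\mathbf x(j)-\mathbf x^o\|^2$, we have for all $k\ge0$*
$$\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2\le2r_k+2Y_k^2+\frac{2K_0}{(k+1)^{3/2}} .$$

*Proof.* Put
$$\mathbf w(k)=\mathbf x(k)-\mathbf x^o-\mathbf y(k),\qquad\mathbf h(k)=\widehat{\mathbf g}(k)-\mathbf g^*,\qquad q_k=\mathbb E\|\mathbf w(k)\|^2 .$$
By Lemma 4.2,
$$\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2\le2q_k+2Y_k^2 .\tag{15}$$
It is therefore enough to prove $q_k-r_k\le K_0(k+1)^{-3/2}$. This holds for $k\le k_0$ by the definition of $K_0$.

Let $k\ge k_0$, and omit the argument $k$ from vectors and matrices. Subtracting (13) from (4) gives
$$\mathbf w(k+1)=\mathbf w-(\mathbf R\mathbf w+\alpha_k\mathbf h).$$
By (2) and (12), $\|\mathbf R\mathbf w+\alpha_k\mathbf h\|^2\le2\mathbf w^\top\mathbf R\mathbf w+\frac43\alpha_k^2\|\mathbf h\|^2$. When we expand the square, the terms containing $\mathbf R$ cancel:
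$$\|\mathbf w(k+1)\|^2\le\|\mathbf w\|^2-2\alpha_k\mathbf w^\top\mathbf h+\tfrac43\alpha_k^2\|\mathbf h\|^2 .\tag{16}$$

We bound the last two terms as for centralized SGD. By (10), $\mathbb E[\mathbf h\mid\mathcal F_k]$ is within distance $L\|\mathbf y\|+B_k$ of $\nabla F(\mathbf x^o+\mathbf w)-\nabla F(\mathbf x^o)$. Since $\mathbf w$ is $\mathcal F_k$-measurable, strong convexity, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$\mathbb E[\mathbf w^\top\mathbf h]\ge\mu q_k-\sqrt{q_k}\,(LY_k+B_k)\ge\tfrac78\mu q_k-\frac2\mu(LY_k+B_k)^2 .$$
By (10), (15) and (11),
$$\tfrac43\alpha_k^2\,\mathbb E\|\mathbf h\|^2\le\tfrac43\alpha_k^2S_k+\tfrac14\mu\alpha_k(q_k+Y_k^2).$$
Inserting both bounds into the expectation of (16), we obtain
$$q_{k+1}\le\big(1-\tfrac32\mu\alpha_k\big)q_k+\frac{\mu\alpha_k}2\left[\frac{8(LY_k+B_k)^2}{\mu^2}+\frac{Y_k^2}2+\frac{8\alpha_kS_k}{3\mu}\right].$$
The bracket is at most $r_k$, by (14) and $L\ge\mu$. Also $r_{k+1}\ge\frac k{k+1}r_k\ge(1-\mu\alpha_k)r_k$, because $\mu\alpha_0>1$. Subtracting,
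$$q_{k+1}-r_{k+1}\le\big(1-\tfrac32\mu\alpha_k\big)(q_k-r_k).$$
By (11) and Bernoulli's inequality,
$$0\le1-\tfrac32\mu\alpha_k\le1-\frac3{2(k+1)}\le\Big(\frac{k+1}{k+2}\Big)^{3/2},$$
so the claim follows by induction. ∎

*Proof of Theorem 3.1.* Write $t=k+1$. By the definition of $\Gamma$,
$$Y_k^2\le\frac{L^2Y_k^2}{\mu^2}=\frac{4\Gamma}{t^{2-2\tau}} .\tag{17}$$
By Lemma 4.1 and $(a+b)^2\le2a^2+2b^2$, the sequence
$$r_k=\frac{72\,\Gamma}{t^{\min\{2-2\tau,1\}}}+\frac{9NM^2s_1^2c_0^4}{8\mu^2\,t^{\min\{4\delta,1\}}}+\frac{4dN\alpha_0\sigma_1^2}{\mu c_0^2\,t^{1-2\delta}}+\frac{3\alpha_0S'}{\mu t}$$
satisfies (14). No exponent of $t$ exceeds one, so $tr_k$ is nondecreasing. Lemma 4.3, (17) and the inequality $t^{-\min\{p,1\}}\le t^{-p}+t^{-1}$ now give (8), with
$$K=144\,\Gamma+\frac{9NM^2s_1^2c_0^4}{4\mu^2}+\frac{6\alpha_0S'}\mu+2K_0 .$$
Part 2 is read off from (8). Part 3 follows from (7) with $p=2/3$: the exponent $p/\nu$ equals $8/(9+6\epsilon)$ for $\tau=1/2$, and $4/(4+3\epsilon)$ for $\tau=2/3$. ∎

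**Remark 4.4.** It matters that (13) uses the realized links. If $\mathbf R(k)$ were replaced there by its mean, the recursion for $\mathbf w$ would acquire the noise $(\beta_k\overline{\mathbf R}-\mathbf R(k))\mathbf y(k)$. Its second moment is in general of order $\rho_k^4\zeta_k^2Y_k^2$, that is, of order $\alpha_k^2/\zeta_k^2$. A contraction at rate $\mu\alpha_k$ turns this into an error term of order $k^{-1+\tau-\epsilon}$. That is too large for either theorem when $\tau=1/2$ and $\epsilon$ is small. Sharing the links cancels this noise exactly.

## 5. Proof of the main result: First order optimization

*Proof of Theorem 3.2.* The estimate (6) is unbiased, so we may take $B_k=0$. By Assumption B and (2),
$$\begin{aligned}\mathbb E\|\widehat{\mathbf g}(k)-\mathbf g^*\|^2&=\mathbb E\|\nabla F(\mathbf x(k))-\nabla F(\mathbf x^o)\|^2+\mathbb E\|\mathbf u(k)\|^2\\&\le(L^2+4c_u)\,\mathbb E\|\mathbf x(k)-\mathbf x^o\|^2+\tfrac43N\sigma_1^2 .\end{aligned}$$
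Thus (10) holds with $S_k=\frac43N\sigma_1^2$ and $D_k=L^2+4c_u$. By (17) with $\tau=1/2$, Lemma 4.3 applies to
$$r_k=\frac{36\,\Gamma+4N\alpha_0\sigma_1^2/\mu}{k+1}$$
and gives (9) with $K=2K_0$. Part 2 follows from (7) with $p=1$, since $1/\nu=4/(3+2\epsilon)$. ∎

## 6. Conclusion

Both theorems of [1] follow from a comparison with the same algorithm, run on the same links, with its gradients frozen at the solution. Connectivity is used only to bound that linear recursion, and the rest is the analysis of centralized SGD. Because the oracle noise stays out of the network estimate, the zeroth order method keeps its $O(k^{-2/3})$ rate under sparser communication than [1] allows. This gives the MSE-communication rate $O(\mathcal C_k^{-1+\zeta})$.
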